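\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Tight Competitive Ratios for Coalitions on the Fly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cooperative games in which greedy players arrive one at a time, and a value distribution policy steers each of them into an existing coalition or a new one. Coalition values are monotone and lie in a known interval $[\mathsf{min},\mathsf{max}]$, and the number of players is unrestricted. Let $M=\mathsf{max}/\mathsf{min}$. For $M\ge3$, Zhang, Saha, Sun and Yokoo placed the best competitive ratio of an irrevocable policy between $\min\{1/2,3/M\}$ and $3/M$. We close this gap. For deterministic non-anticipative policies the optimal ratio is exactly $\min\bigl\{1,\frac{1+\sqrt{1+4M}}{2M},\frac3M\bigr\}$, and it is attained by a policy that is irrevocable and temporal Nash stable. For irrevocable policies that know the game in advance it is $\min\{1,3/M\}$. We then show that, against an oblivious adversary, randomization improves on the deterministic non-anticipative ratio exactly when $2<M<6$, and we determine the optimal ratio of randomized anonymous policies for every $M$. Finally, if a randomized policy may use the whole history, the ratio $3/M$ is attainable for all $M\ge4.53$, and no online procedure exceeds it.
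\end{abstract}

\section{Introduction}
Cooperative game theory asks how a group should share the value it creates. When the players may split into several coalitions \citep{aumann1974}, the sharing rule also influences which coalitions appear, and hence how much value there is to share. When the players arrive over time \citep{ge2024}, the rule has to exert this influence before the whole game is known.

\citet{zhang2025} proposed a model with both features. Each newcomer compares her immediate share in every existing coalition with her value alone, and commits to the best option. The designer announces the distribution policy, and is judged by the worst-case ratio of the resulting social welfare to the optimum. Suppose that values are monotone, and let $M$ be the ratio of their upper bound to their lower bound. The main result of Zhang et al.\ concerns $M\ge3$ and irrevocable policies, which never take back a payment. They show that no such policy has a ratio above $3/M$, and that a non-anticipative threshold policy guarantees $\min\{1/2,3/M\}$.

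These bounds meet for $M\ge6$, but they are a factor of two apart at $M=3$. Moreover, the threshold policy is not temporal Nash stable, and the stable policy in that paper has ratio only $2/M$. We know of no later improvement of these bounds. This leads to our question: \emph{What is the best welfare guarantee for greedy players, and how does it depend on stability, foresight and randomness?}

\noindent\textbf{Contributions.} We prove the following for greedy players in monotone bounded games, with no limit on the number of players (see Table~\ref{tab:results}).
\begin{itemize}
\item We determine the optimal ratio of deterministic non-anticipative policies for every $M$. For $3\le M<6$ it lies strictly between the two earlier bounds. The upper bound holds even for a planner who assigns the players directly, while the matching policy is irrevocable and temporal Nash stable. We also determine the optimal ratio of irrevocable policies with foresight (Section~\ref{sec:irr}).
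\item We determine the optimal ratio of randomized anonymous policies against an oblivious adversary. It exceeds the deterministic non-anticipative ratio throughout $2<M<6$, and is again attained with irrevocability and stability (Sections~\ref{sec:rub} and~\ref{sec:rlb}).
\item In an extension of the model where a randomized policy may use the whole history, we obtain a further improvement. It reaches $3/M$ for $M\ge4.53$, which we show is the most that any randomized online procedure can achieve (Section~\ref{sec:hist}).
\end{itemize}

\noindent\textbf{Outline.} After discussing earlier work in Section~\ref{sec:related}, we set up the model in Section~\ref{sec:model}. Section~\ref{sec:irr} treats deterministic policies and Section~\ref{sec:rand} treats randomized ones. Open questions are collected in Section~\ref{sec:future}.

\begin{table}[t]
\centering
\small
\begin{tabular}{llccc}
\toprule
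Class of policies & Competitive ratio ($M>2$) & $M=3$ & $M=4$ & $M=5$\\ \midrule
Irr, earlier lower bound & $\min\{1/2,3/M\}$ for $M\ge3$ & .500 & .500 & .500\\
Irr, earlier upper bound & $3/M$ for $M\ge3$ & 1 & .750 & .600\\ \midrule
Deterministic Na $(\dagger)$ & $=\min\{\rho,3/M\}$ [Thm~\ref{thm:det}] & .768 & .640 & .558\\
Randomized anonymous $(\dagger)$ & $=\min\{\sigma,3/M\}$ [Thm~\ref{thm:rand}] & .790 & .677 & .600\\
Randomized history-based & $\ge\min\{\theta,3/M\}$ [Thm~\ref{thm:hist}] & .805 & .701 & .600\\
Irr with foresight & $=\min\{1,3/M\}$ [Thm~\ref{thm:foresight}] & 1 & .750 & .600\\ \bottomrule
\end{tabular}
\caption{The bounds of \citet{zhang2025} and ours. Here $\rho=\frac{1+\sqrt{1+4M}}{2M}$, and $\sigma,\theta$ are defined in~\eqref{eq:roots}. In the rows marked $(\dagger)$, the optimum is the same whether or not irrevocability and temporal Nash stability are required.}\label{tab:results}
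\end{table}

\section{Related Work}\label{sec:related}
\subsection{Online Cooperative Games}
\citet{ge2024} and \citet{aziz2025} design online sharing rules that encourage players to participate and to arrive early. Their players all enter one coalition. The model with coalition structures is due to \citet{zhang2025}, and so is the idea of withholding a threshold $h$ from each marginal contribution, which they call AMC-$h$. Their main bounds are their Theorems~2 and~6.\footnote{For $3\le M<4$, the estimates inside the proof of their Theorem~6 give $5/8$ rather than the stated $1/2$. This is also smaller than $\rho$.} For $2\le M<3$, their Theorem~5 already gives the guarantee $\rho$, without a matching upper bound, and their Theorem~3 gives ratio $1$ with foresight. Their Theorem~8 states the upper bound $3/M$ for deterministic non-anticipative policies with many players.

Our deterministic policy makes the same offers as AMC-$h$ and differs in who receives the withheld amount. We show that the guarantee $\rho$ extends up to $M=6$, that it is optimal on all of $[2,6]$, and that it is compatible with stability. Zhang et al.\ do not consider randomized policies.

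\subsection{Online Coalition Formation}
Worst-case guarantees for offline coalition structure generation go back to \citet{sandholm1999}. \citet{flammini2021} study an online version in which values come from a weighted graph. Later work considers random arrivals and dissolution \citep{bullinger2023}, and uses matchings as approximate coalition structures \citep{bullinger2025}.

In these papers an algorithm places the players, and values are built from pairwise utilities. Here the characteristic function is any bounded monotone function, and the players place themselves.

\subsection{Online Matching and Search}
We borrow several tools from online algorithms. Splitting the gain of an edge between its endpoints is the basis of the analysis of \citet{devanur2013}. Drawing a threshold on a logarithmic scale is familiar from online search \citep{elyaniv2001}. For unweighted matching with general vertex arrivals, \citet{wang2015} give a fractional primal--dual algorithm, which \citet{tang2026} proves optimal, and \citet{gamlath2019} show how to round such algorithms. Section~\ref{sec:hist} adapts the scheme of Wang and Wong and the single-sample rounding of Gamlath et al.

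The bounds for matching do not carry over directly, because here pairs have different values, unmatched players keep a value, and a pair may later grow into a larger coalition.

\section{Model}\label{sec:model}
We use the model of \citet{zhang2025}, scaled so that $\mathsf{min}=1$ and $\mathsf{max}=M$. There is a set $N$ of $n$ players and a characteristic function $v$ with $v(\emptyset)=0$.

\begin{assumption}\label{as:bounded}
For all nonempty $S\subseteq T\subseteq N$, we have $1\le v(S)\le v(T)\le M$. The designer knows $M$.
\end{assumption}

A coalition structure $C$ is a partition of $N$. Its social welfare is $\SW(C)=\sum_{S\in C}v(S)$, and $\OPT$ is the largest social welfare. The players arrive in an order $\pi$. Each of them joins an existing coalition or starts a new one, of which she is the \emph{founder}, and never moves again. We write $C^t$ for the structure after $t$ arrivals.

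\subsection{Basic Attributes of a Distribution Policy}
\begin{definition}[Distribution policy]
A policy $\varphi$ maps $v$ and a coalition $S$, ordered by arrival, to shares $(\varphi_i(S))_{i\in S}$ with sum $v(S)$. It is
\begin{itemize}
\item \emph{irrevocable} (Irr) if no share decreases when a player is appended to $S$;
\item \emph{non-anticipative} (Na) if $\varphi(S)$ depends on $v$ only through the values of subsets of $S$;\footnote{Zhang et al.\ impose this when $S$ is a prefix of the arrival order. The two conditions are equivalent, since every ordered set is a prefix of some order.}
\item \emph{anonymous} if it is Na and its shares are unchanged when players are renamed, so that members are distinguished only by their order and by the values of subsets of $S$.
\end{itemize}
\end{definition}

A \emph{randomized policy} is a lottery over policies, drawn before the first arrival. We say it has an attribute if every policy in the lottery has it. The AMC-$h$ policies are anonymous.

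\subsection{Greedy Players and Competitive Ratio}
The \emph{offer} of an existing coalition $S$ to a newcomer $i$ is $\varphi_i(S\cup\{i\})$.

\begin{assumption}\label{as:greedy}
A newcomer $i$ joins a coalition with the highest offer if that offer exceeds $v(\{i\})$, and founds a coalition otherwise. Ties between existing coalitions are broken by any fixed rule that does not use the future.
\end{assumption}

Let $C_g=C^n$ be the resulting structure. The \emph{competitive ratio} of a policy is the infimum of $\E[\SW(C_g)]/\OPT$ over all $N$, $v$ and $\pi$. The instance does not depend on the random draw; that is, the adversary is oblivious.

Two of our upper bounds hold for a larger class. An \emph{online procedure} places each newcomer itself, knowing $n$ and the values of all subsets of the players who have arrived so far. Any Na policy, irrevocable or not, induces an online procedure.

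\subsection{Other Properties}
A policy is \emph{individually rational} (IR) if each player $i$ holds at least $v(\{i\})$ at all times after her arrival. It is \emph{temporal Nash stable} (TNS) if, for every $i\in S\in C_g$, we have $\varphi_i(S)\ge\varphi_i(S'\cup\{i\})$ whenever $S'$ is empty or is a coalition of $C_g$ founded before $i$ arrived. Here $S'\cup\{i\}$ is ordered by $\pi$.

\subsection{Summary of Our Results}
Assumptions~\ref{as:bounded} and~\ref{as:greedy} are in force throughout. Our results, listed in Table~\ref{tab:results}, involve three functions of $M$. Put $w=\sqrt{1+4M}-1$, so that $w(w+2)=4M$, and let
\begin{equation}\label{eq:rho}
\rho=\frac2w=\frac{w+2}{2M}=\frac{1+\sqrt{1+4M}}{2M}.
\end{equation}
The range $2\le M\le6$ corresponds to $2\le w\le4$, and is exactly where $\rho\le\min\{1,3/M\}$.

For $M>2$, let $H=M-2$ and $\lambda(\alpha)=\frac{2(1-\alpha)}{\alpha H}$. This function decreases from $1$ to $0$ on $(2/M,1)$. Define $\sigma,\theta\in(2/M,1)$ by
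\begin{equation}\label{eq:roots}
2\sigma\ln\frac1{\lambda(\sigma)}=1,\qquad
\theta\Bigl(\ln\frac1{\lambda(\theta)}+1-\lambda(\theta)\Bigr)=1.
\end{equation}
Both left-hand sides increase from $0$ to $\infty$ on this interval, so the roots exist and are unique.

\begin{lemma}\label{lem:compare}
For $M>2$ we have $\rho<\sigma<\theta$. Moreover, $\sigma\ge3/M$ if $M\ge4.94$, and $\theta\ge3/M$ if $M\ge4.53$.
\end{lemma}
\begin{proof}
We have $2<w<M$, so $\rho\in(2/M,1)$. Since $H=(w-2)(w+4)/4$, we get $1/\lambda(\rho)=1+w/4$. Thus $2\rho\ln(1/\lambda(\rho))=\frac4w\ln(1+\frac w4)<1$, which gives $\rho<\sigma$. The inequality $1-\lambda<\ln(1/\lambda)$ gives $\sigma<\theta$.

For $M>3$, the value $\lambda(3/M)=\frac{2(M-3)}{3(M-2)}$ increases with $M$. Hence both left-hand sides of~\eqref{eq:roots}, evaluated at $3/M$, decrease with $M$. The first is below $0.998$ at $M=4.94$, and the second is below $0.998$ at $M=4.53$.
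\end{proof}

Our online guarantees rest on the next lemma, which reduces the analysis to pairs. Define the \emph{surplus} of two players as $s_{ij}=v(\{i,j\})-v(\{i\})-v(\{j\})$. Note that $s_{ij}\le M-2$.

\begin{lemma}\label{lem:cover}
Let $0<\alpha\le1$. Suppose there are numbers $y_i\ge0$ such that
\[
\E[\SW(C_g)]\ge\sum_{i\in N}\bigl(v(\{i\})+y_i\bigr)
\quad\text{and}\quad
y_i+y_j\ge\alpha(2+s_{ij})-2\ \text{ for all }i\ne j.
\]
Then $\E[\SW(C_g)]\ge\min\{\alpha,3/M\}\cdot\OPT$.
\end{lemma}
\begin{proof}
Let $c(T)=\sum_{i\in T}(v(\{i\})+y_i)$. If $|T|=1$, then $c(T)\ge v(T)$. If $|T|\ge3$, then $c(T)\ge3\ge\frac3Mv(T)$. If $T=\{i,j\}$, put $b=v(\{i\})+v(\{j\})\ge2$. Then
\[
c(T)\ge(b-2)+\alpha(2+s_{ij})\ge\alpha(b+s_{ij})=\alpha v(T).
\]
Summing over the coalitions of an optimal structure proves the claim.
\end{proof}

\section{Deterministic Policies}\label{sec:irr}
We begin with the limits of online procedures, and then give an irrevocable policy that meets them.

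\subsection{Upper Bounds}
Given a graph on $N$ with edge weights in $[1,M]$, its \emph{max-edge game} gives a nonempty coalition the largest weight of an edge inside it, or $1$ if it contains no edge. This game satisfies Assumption~\ref{as:bounded}.

The usual hard instance for online matching is a three-edge path whose middle edge comes first. It does not suffice here, since a third player can join a poor pair and raise its value to $M$. We add a round that penalizes this move.

\begin{theorem}\label{thm:detub}
Let $2\le M\le6$. For every $n$ and every deterministic online procedure, there is an instance with $n$ players on which the welfare is at most $(\rho+5/n)\OPT$.
\end{theorem}
\begin{proof}
We build a max-edge game in consecutive groups of at most six players, with no edges between groups. Since the procedure is deterministic, we may choose the edges of each newcomer according to its earlier decisions. The \emph{local welfare} of a group is the welfare of the partition that the procedure induces on that group.

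A group starts with players $a,b$ and an edge $ab$ of weight $w\le M$. There are three cases.
\begin{itemize}
\item If $b$ is not placed with $a$, the group ends. Its local welfare is $2=\rho w$, while the pair $ab$ is worth $w$.
\item Otherwise, players $a',b'$ arrive with edges $aa'$ and $bb'$ of weight $M$. If neither is placed with $a$ and $b$, the group ends. Its local welfare is at most $w+2=\rho\cdot2M$, while the pairs $aa',bb'$ are worth $2M$.
\item Otherwise, by symmetry, assume that $a'$ is placed with $a$ and $b$. Players $c,c'$ arrive with edges $ac$ and $a'c'$ of weight $M$, and the group ends. The part containing $a,b,a'$ is worth at most $M$, and $b',c,c'$ span no edge. So the local welfare is at most $M+3$, while the pairs $bb',ac,a'c'$ are worth $3M$. As $w\le4$, we have $M=w(w+2)/4\le3w/2$, and hence $M+3\le\frac32(w+2)=\rho\cdot3M$.
\end{itemize}
We start new groups as long as six players remain. The last players, at most five, are isolated. Since no edge joins two groups, the value of a coalition is at most the sum of the values of its intersections with the groups and with the isolated players. The welfare is therefore at most $\rho\,\OPT+5$. Finally, $\OPT\ge n$.
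\end{proof}

Next we extend the bound $3/M$ of Zhang et al.\ to randomized procedures.

\begin{theorem}\label{thm:triples}
No online procedure, even a randomized one, has a competitive ratio above $3/M$.
\end{theorem}
\begin{proof}
Take $3m$ players. Choose a uniformly random perfect matching $e_1,\dots,e_m$ of the first $2m$, and call the remaining players $z_1,\dots,z_m$. A nonempty coalition is worth $M$ if it contains some $e_k\cup\{z_k\}$, and $1$ otherwise. Then $\OPT\ge mM$.

All values seen during the first $2m$ arrivals equal $1$, so $C^{2m}$ is independent of the matching. A final coalition worth $M$ extends a part of $C^{2m}$ that contains some $e_k$. At most $2\sqrt m$ parts have more than $\sqrt m$ members. The other parts contain at most $m\sqrt m$ pairs in total, and each pair is in the matching with probability $1/(2m-1)\le1/m$. Thus the expected number of coalitions worth $M$ is at most $3\sqrt m$, and the expected welfare is at most $3m+3M\sqrt m$. For some fixed matching, the ratio is therefore at most $3/M+3/\sqrt m$. Let $m\to\infty$.
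\end{proof}

\noindent\textbf{Note.} These bounds, and Theorem~\ref{thm:anonub} below, persist if the value $M$ must be attained. Append a player who contributes nothing to any nonempty coalition, and then set $v(N)=M$. The last step adds at most $M$ to the welfare, which is negligible as $n\to\infty$.

\subsection{Paying the Threshold to the Founder}
AMC-$h$ pays the withheld amount to the newcomer's predecessor. A player may then regret having chosen a coalition that nobody joined after her \citep[Proposition~4]{zhang2025}. Paying the founder removes this regret.

\begin{definition}[Founder Threshold policy (FT-$h$)]
Let $h\ge0$. A founder $i$ receives $v(\{i\})$. When a player joins a coalition with marginal contribution $\mu$, she receives $\max\{\mu-h,0\}$, and the founder receives an additional $\min\{\mu,h\}$.
\end{definition}

\begin{proposition}\label{prop:ft}
For every $h\ge0$, FT-$h$ is irrevocable, anonymous, IR and TNS.
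\end{proposition}
\begin{proof}
Marginal contributions are nonnegative, so the first two attributes follow from the definition. On arrival, player $i$ receives at least $v(\{i\})$ and at least every offer made to her, and her share never decreases. This gives IR, and TNS for $S'=\emptyset$. Now let $S'\in C_g$ be founded before $i$ arrived. Then $i$ is not the founder of $S'\cup\{i\}$, so her share in it is determined by her marginal contribution to the members who precede her. That share is precisely the offer she had from this coalition on arrival.
\end{proof}

\begin{lemma}\label{lem:threshold}
Let $h\ge0$ be a bounded random variable and let $0<\alpha\le1$. Suppose that
\begin{equation}\label{eq:threshold}
2+\E\bigl[\tfrac h2\,\mathbf 1\{h<s\}\bigr]\ge\alpha(2+s)\qquad\text{for all }s\le M-2.
\end{equation}
Then FT-$h$ has competitive ratio at least $\min\{\alpha,3/M\}$.
\end{lemma}
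\begin{proof}
Let $y_i=\E[\frac h2\mathbf 1\{\{i\}\notin C_g\}]$. A player $i$ joins a coalition only if her marginal contribution exceeds $v(\{i\})+h$. Hence every $S\in C_g$ with $|S|\ge2$ satisfies
\[
v(S)\ge\sum_{i\in S}v(\{i\})+(|S|-1)h\ge\sum_{i\in S}\bigl(v(\{i\})+\tfrac h2\bigr).
\]
This gives the first condition of Lemma~\ref{lem:cover}. Suppose next that $h<s_{ij}$ and that $i$ arrives before $j$. If $i$ is alone when $j$ arrives, then $\{i\}$ offers $v(\{j\})+s_{ij}-h>v(\{j\})$, so $j$ joins some coalition. Thus $i$ and $j$ do not both end up alone. It follows that $y_i+y_j\ge\E[\frac h2\mathbf 1\{h<s_{ij}\}]$, and \eqref{eq:threshold} gives the second condition.
\end{proof}

\begin{theorem}\label{thm:det}
The optimal competitive ratio of deterministic non-anticipative policies is
\[
\min\Bigl\{1,\ \frac{1+\sqrt{1+4M}}{2M},\ \frac3M\Bigr\}.
\]
It is attained by the irrevocable, IR and TNS policy FT-$h$, where $h=0$ for $M\le2$, $h=\sqrt{1+4M}-3$ for $2\le M\le6$, and $h=2$ for $M\ge6$.
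\end{theorem}
\begin{proof}
Theorems~\ref{thm:detub} and~\ref{thm:triples} give the upper bound. For $M\le2$, condition~\eqref{eq:threshold} holds with $\alpha=1$. For $M\ge2$ and constant $h$, it holds whenever $\alpha(2+h)\le2$ and $\alpha M\le2+h/2$. If $2\le M\le6$, then $h=w-2$ and $\alpha=\rho$ satisfy both with equality, by~\eqref{eq:rho}. If $M\ge6$, then $h=2$ and $\alpha=3/M$ satisfy both. Apply Lemma~\ref{lem:threshold} and Proposition~\ref{prop:ft}.
\end{proof}

\begin{example}
For $M=4$, Zhang et al.\ use $h=2$. Two players who are worth $1$ each and $4-\epsilon$ together then stay apart, so the ratio of that policy is no more than $1/2$. The threshold $h=\sqrt{17}-3$ guarantees $(1+\sqrt{17})/8\approx0.640$, and no deterministic online procedure does better.
\end{example}

\subsection{Policies with Foresight}
The upper bound $3/M$ of Zhang et al.\ covers all irrevocable policies, including those that know $v$ in advance. For this class it is tight, by an extension of their construction for $M<3$.

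\begin{theorem}\label{thm:foresight}
If non-anticipation is not required, the optimal competitive ratio of irrevocable policies is $\min\{1,3/M\}$.
\end{theorem}
\begin{proof}
The upper bound is \citet[Theorem~2]{zhang2025}; we recall the argument. Take three players, with $v(N)=M$ and all other nonempty coalitions worth $1$. An irrevocable policy offers at most the marginal contribution, so all three stay alone.

For the lower bound, fix an optimal structure $C^*$, and let $P$ be the set of its two-player coalitions with positive surplus. A newcomer who completes a pair in $P$ receives her whole marginal contribution. Every other marginal contribution goes to the founder. Greedy players then form the pairs in $P$ and otherwise stay alone. The members of each $T\in C^*$ create at least $v(T)$ if $|T|\le2$, and at least $3\ge\frac3Mv(T)$ if $|T|\ge3$.
\end{proof}

\section{Randomized Policies}\label{sec:rand}
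In this section $M>2$, since ratio $1$ is already attained for $M\le2$. Put $h_0=2/\sigma-2$. Then $0<h_0<H$, and by~\eqref{eq:roots},
\begin{equation}\label{eq:h0}
\sigma(2+h_0)=2,\qquad 2\sigma\ln(H/h_0)=1.
\end{equation}

\subsection{Upper Bounds}\label{sec:rub}
An anonymous policy need not use a threshold. It may accept an arbitrary set of pair values, rank them in any order, and enlarge coalitions later. We also cannot adapt the instance to the policy that was drawn. Our instances let the value of a pair grow slowly with the time between the two arrivals. As a result, almost all pairs form at the lowest value that the policy accepts, whatever that value is, and almost all coalitions stop accepting members before the best partners arrive.

Fix integers $K\ge1$, $L\ge2$ and $m\ge1$, and let $h_k=h_0+\frac kK(H-h_0)$ for $0\le k\le K$. The instance $I_k$ is a max-edge game with \emph{early} players $1,\dots,m$, arriving in this order, followed by $m$ \emph{late} players.
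\begin{itemize}
\item Early players $i<i'$ have an edge of weight $2+h_r$, where $r=\min\{k,\lfloor\log_L(i'-i)\rfloor\}$.
\item Every late player has an edge of weight $2+h_k$ to every early player.
\item There are no edges between late players.
\end{itemize}
Pairing early with late players shows that $\OPT\ge m(2+h_k)$.

The \emph{level} of a deterministic anonymous policy is the least $\ell\in\{0,\dots,K\}$ such that a singleton of value $1$ offers more than $1$ to a newcomer of value $1$ when the two are worth $2+h_\ell$ together. If there is no such $\ell$, the level is $\infty$.

\begin{lemma}\label{lem:level}
Suppose that $\sigma\le3/M$. On $I_k$, a deterministic anonymous policy of level $\ell$ has welfare at most $2m$ if $\ell>k$, and at most $m(2+h_\ell/2+M/L)+2ML^K$ if $\ell\le k$.
\end{lemma}
\begin{proof}
If $\ell>k$, then by induction nobody joins an early player. Every coalition is worth $1$, and the claim follows. Assume now that $\ell\le k$.

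\emph{The early players.} Call a two-player coalition $\{i,i'\}\in C^m$ \emph{slow} if $i'-i\ge L^{\ell+1}$. Its founder $i$ is still alone at each time $t$ with $L^\ell\le t-i<L^{\ell+1}$, and her edge to such a player $t$ has weight $2+h_\ell$. So $t$ has an offer above $1$ and is not a founder. Consequently, among any $L^{\ell+1}$ consecutive early players, the founders of slow pairs differ pairwise by less than $L^\ell$, and there are at most $L^\ell$ of them. The number of slow pairs is therefore at most $L^\ell\lceil m/L^{\ell+1}\rceil\le m/L+L^K$.

Every other coalition of $C^m$ is worth at most $1+h_\ell/2$ per member. This is immediate for singletons and for pairs that are not slow. A coalition with at least three members is worth at most $M/3\le1/\sigma=1+h_0/2$ per member. Hence
\begin{equation}\label{eq:early}
\SW(C^m)\le m(1+h_\ell/2)+M(m/L+L^K).
\end{equation}

\emph{The late players.} Let $\tau$ be the last early player who is a founder. Call a coalition of $C^\tau$ \emph{old} if all its members have index at most $\tau-L^K$. At most $L^K$ coalitions of $C^\tau$ are not old.

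Let $S$ be old. Player $\tau$ and every subsequent player, early or late, has edges of weight $2+h_k$ to all members of $S$. By anonymity, as long as $S$ is unchanged, it makes the same offer to all these players. This offer is at most $1$, because $\tau$ became a founder. Thus $S$ never grows again.

No early player after $\tau$ is a founder, so late players enlarge at most $L^K$ coalitions of $C^m$, and each of these gains at most $M$ in value. There are at most $m$ coalitions consisting only of late players, and each is worth $1$. So $\SW(C_g)\le\SW(C^m)+ML^K+m$. Together with~\eqref{eq:early}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:anonub}
For $M>2$, no randomized anonymous policy, irrevocable or not, has a competitive ratio above $\min\{\sigma,3/M\}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:triples}, we may assume that $\sigma\le3/M$. Fix $\eta>0$. By~\eqref{eq:h0} and the convergence of Riemann sums, we can choose $K$ such that
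\begin{equation}\label{eq:riemann}
\frac{2\eta}{h_0}+2\sigma\sum_{k=1}^K\frac{h_k-h_{k-1}}{h_k}>1.
\end{equation}
Then choose $L$ and $m$ with $M/L+2ML^K/m\le\eta$. These choices do not depend on the policy.

Let $q_\ell$ be the probability that the drawn policy has level $\ell$. Put $G_k=\sum_{\ell\le k}q_\ell h_\ell/2$ and $G_{-1}=0$. By Lemma~\ref{lem:level}, the expected welfare on $I_k$ is at most $m(2+G_k+\eta)$. Suppose that the ratio is at least $\sigma+\eta$ on every $I_k$. Then, using~\eqref{eq:h0},
\[
G_k\ge(\sigma+\eta)(2+h_k)-2-\eta\ge\sigma(h_k-h_0)+\eta\qquad(0\le k\le K).
\]
On the other hand,
\[
1\ge\sum_{k=0}^Kq_k=\sum_{k=0}^K\frac2{h_k}(G_k-G_{k-1}).
\]
Each of $G_0,\dots,G_K$ has a positive coefficient in the last sum, because $2/h_k$ is positive and decreasing. Replacing them by their lower bounds turns this sum into the left-hand side of~\eqref{eq:riemann}, which is a contradiction. So the ratio is below $\sigma+\eta$ on some $I_k$, and $\eta$ was arbitrary.
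\end{proof}

Anonymity can be dropped for discrete lotteries, provided the adversary can choose the players' names.

\begin{corollary}\label{cor:ramsey}
Suppose that names are arbitrary natural numbers, and that a policy is a single rule defined on all finite ordered sets of names, independently of $N$. Then the bound of Theorem~\ref{thm:anonub} holds for every lottery over countably many Na policies.
\end{corollary}
\begin{proof}
Again assume that $\sigma\le3/M$, and fix $\eta\in(0,1)$ and $K,L,m$ as above. Choose a finite set $F$ of policies with total probability at least $1-\eta$. Color each increasing $r$-tuple of names by recording, for each policy in $F$ and each game on $r$ ordered players with values in $\{1,2+h_0,\dots,2+h_K\}$, whether the last member's share exceeds $1$.

By the theorem of \citet{ramsey1930}, any finite coloring of the $r$-subsets of an infinite set is constant on the $r$-subsets of some infinite subset. Apply this successively for $r=2,\dots,2m$, and name the players of each $I_k$ from the resulting set, in increasing order. For policies in $F$, whether an offer exceeds $1$ is now independent of names. This is all that the definition of the level and the proof of Lemma~\ref{lem:level} require. Conditional on $F$, the ratio on some $I_k$ is thus below $\sigma+\eta$, so the overall ratio is at most $\sigma+2\eta$.
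\end{proof}

\subsection{A Random Threshold}\label{sec:rlb}
The upper bound is met by drawing one threshold at the start.

\begin{theorem}\label{thm:rand}
For $M>2$, the optimal competitive ratio of randomized anonymous policies is $\min\{\sigma,3/M\}$. It is attained by FT-$h$ with $h$ drawn from the density $2\sigma/h$ on $[h_0,H]$. This policy is irrevocable, IR and TNS for every draw.
\end{theorem}
\begin{proof}
The density integrates to $1$ by~\eqref{eq:h0}. For $s\le H$,
\[
2+\E\bigl[\tfrac h2\mathbf 1\{h<s\}\bigr]=2+\sigma\max\{s-h_0,0\}\ge\sigma(2+s).
\]
Apply Lemma~\ref{lem:threshold}, Proposition~\ref{prop:ft} and Theorem~\ref{thm:anonub}.
\end{proof}

For $2<M<6$ we have $\rho<\min\{\sigma,3/M\}$, so this policy beats every deterministic online procedure. For all other $M$, Theorems~\ref{thm:triples} and~\ref{thm:det} show that randomization does not help.

\subsection{Policies That Use the History}\label{sec:hist}
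An Na policy sees only the coalition whose value it divides. We now go beyond that model. A \emph{history-based policy} may choose its offers using the current structure, the values of all subsets of the players present, and fresh random bits. It still uses no information about the future, so it induces an online procedure.

\begin{theorem}\label{thm:hist}
For $M>2$, there is an irrevocable and IR randomized history-based policy with competitive ratio at least $\min\{\theta,3/M\}$. In particular, for $M\ge4.53$, the optimal ratio of such policies, and of all randomized online procedures, is exactly $3/M$.
\end{theorem}
\begin{proof}
Put $\beta=(1-\theta)/\theta$ and $\lambda=\lambda(\theta)=2\beta/H$. For $x\in[0,1]$, let
\[
p(x)=\min\{\beta e^{x/\theta},H/2\},\qquad Y(x)=\int_0^xp(u)\,du.
\]
The function $p$ is positive and nondecreasing. It reaches $H/2$ at $\bar x=\theta\ln(1/\lambda)$, and $1-\bar x=\theta(1-\lambda)$ by~\eqref{eq:roots}. On $[0,\bar x]$ we have $Y=\theta(p-\beta)$. Hence
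\begin{equation}\label{eq:pY}
p(x)\le\beta+\frac{Y(x)}\theta,\qquad
Y(1)=\theta\Bigl(\frac H2-\beta\Bigr)+\theta(1-\lambda)\frac H2=\theta(H-2\beta).
\end{equation}

The policy forms only singletons and pairs. It maintains numbers $x_i\in[0,1]$ and $y_i$, computed from the values seen so far and not from the random bits, such that for the players present:
\begin{enumerate}
\item[(a)] player $i$ is in a pair with probability $x_i$;
\item[(b)] the expected welfare is $\sum_i(v(\{i\})+y_i)$;
\item[(c)] $y_i\ge Y(x_i)$;
\item[(d)] $y_i+y_j\ge\theta(s_{ij}-2\beta)$ for all $i\ne j$.
\end{enumerate}
Since $\theta(s_{ij}-2\beta)=\theta(2+s_{ij})-2$, these invariants and Lemma~\ref{lem:cover} give the claimed ratio.

\emph{Choosing the probabilities.} Suppose that $j$ arrives. For $z\ge0$ and an earlier player $i$, let $\xi_i(z)$ be the least $x\in[x_i,1]$ with $Y(x)+z\ge\theta(s_{ij}-2\beta)$. It exists by~\eqref{eq:pY}, and it is continuous in $z$. Call $i$ \emph{active} if $\xi_i(z)>x_i$. For an active player the defining inequality is tight, so
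\begin{equation}\label{eq:gain}
s_{ij}-p(\xi_i(z))=2\beta+\frac{Y(\xi_i(z))+z}\theta-p(\xi_i(z))\ge\beta+\frac z\theta>0.
\end{equation}
The continuous function $\Gamma(z)=\sum_i(\xi_i(z)-x_i)(s_{ij}-p(\xi_i(z)))$ is thus nonnegative, and it vanishes for $z\ge Y(1)$. Fix the least $z\ge0$ with $\Gamma(z)=z$, and write $\xi_i=\xi_i(z)$ and $d_i=\xi_i-x_i$. We claim that
\begin{equation}\label{eq:prob}
\sum_{i\text{ active}}\frac{d_i}{1-x_i}\le1.
\end{equation}
If $z=0$, then no player is active, by~\eqref{eq:gain}. Let $z>0$ and let $i$ be active. Since $s_{ij}\le H$, we have $z\le Y(1)-Y(\xi_i)$, and so $\xi_i<1$. Consider the affine function
\[
A(u)=(1-\xi_i)\Bigl(2\beta+\frac{Y(\xi_i)+u}\theta-p(\xi_i)\Bigr)-u.
\]
We have $A(0)\ge0$ by~\eqref{eq:pY}. At $u=Y(1)-Y(\xi_i)$ its value is $(1-\xi_i)(H-p(\xi_i))-\int_{\xi_i}^1p$, which is nonnegative because $p\le H/2$. Hence $A(z)\ge0$, that is, $s_{ij}-p(\xi_i)\ge z/(1-\xi_i)\ge z/(1-x_i)$. Substituting this into $\Gamma(z)=z$ proves~\eqref{eq:prob}.

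\emph{The offers.} Using fresh randomness, select at most one active player, choosing $i$ with probability $d_i/(1-x_i)$. If the selected player $i$ is alone, then $\{i\}$ offers $j$ her whole marginal contribution $v(\{j\})+s_{ij}$, which exceeds $v(\{j\})$ by~\eqref{eq:gain}. Every other coalition offers $0$ and would pay the marginal contribution to its founder. These payments are irrevocable and IR, and the pair $\{i,j\}$ forms with probability exactly $d_i$.

\emph{The update.} For each earlier player $i$, replace $x_i$ by $\xi_i$ and add $d_ip(\xi_i)$ to $y_i$. Set $x_j=\sum_id_i\le1$ and $y_j=z$. Then (a) holds. The sum of the $y$-values grows by $\sum_id_ip(\xi_i)+\Gamma(z)=\sum_id_is_{ij}$, which gives (b). Invariant (c) is preserved for earlier players because $p$ is nondecreasing. For $j$, inequality~\eqref{eq:gain} gives $z=\Gamma(z)\ge x_j(\beta+z/\theta)$. Therefore
\[
Y(x_j)\le x_jp(x_j)\le z\cdot\frac{\beta+Y(x_j)/\theta}{\beta+z/\theta},
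\]
which rearranges to $Y(x_j)\le z$. Finally, (d) holds for pairs containing $j$ by (c) and the definition of $\xi_i$. It is preserved for other pairs because no $y_i$ decreases.

The last sentence of the theorem now follows from Lemma~\ref{lem:compare} and Theorem~\ref{thm:triples}.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:future}
For greedy players in monotone bounded games, we determined the optimal competitive ratio of deterministic non-anticipative policies, of irrevocable policies with foresight, and of randomized anonymous policies. In the first and last of these classes, irrevocability and temporal Nash stability cost nothing in the worst case.

Two randomized questions remain open. We do not know the optimal ratio of history-based policies when $\theta<3/M$. When $\sigma<3/M$, we also do not know whether an Na policy can exceed $\sigma$ by using names, for example through an independent threshold for each player; neither Theorem~\ref{thm:anonub} nor Corollary~\ref{cor:ramsey} covers such a policy. In addition, our upper bounds use many players, so they do not settle the case of non-irrevocable policies with $n\le M-1$ that Zhang et al.\ also consider.

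\end{document}
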